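# Sharp Familywise Error Bounds for Family-Based Graphs with Exact Error Rate Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

When the hypotheses of a clinical trial form ordered families, gatekeeping passes the unused part of each family's significance level to later families. The graphical framework of Qiu, Yu and Guo computes this part from the error rate function of the local test, or from an upper bound on it. The exact function passes the most, and we determine when it can be used. Their multi-layer theorem does not hold as stated: under its conditions, the supremum of the familywise error rate (FWER) with $n\ge2$ layers is $\min\{1,(n-1)\alpha\}$. Control can fail even for jointly Gaussian statistics with known correlations, one-sided single-step max-$z$ (Dunnett) tests, and exact error rate functions. In that setting, for $\alpha\le0.15$ and three or more layers, control is guaranteed for families of at most $N$ hypotheses if and only if $N\le1+z_\alpha^2$. At $\alpha=0.025$, the limit is four. In the same setting, with families of at most $\alpha^{-\beta}$ hypotheses and any number of layers, the worst-case ratio $\mathrm{FWER}/\alpha$ is $(2/\mathrm e+o(1))\sqrt\beta/\log^2\beta$, as first $\alpha\to0$ and then $\beta\to\infty$. For max-$z$ tests we also find the largest transfer that is valid in every graph under arbitrary dependence between families. Bounds proportional to the level, such as the usual truncated Holm bound, remain valid.

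**Key words:** Dunnett test, error rate function, familywise error rate, gatekeeping, Gaussian maxima.

## 1 Introduction

Confirmatory trials usually rank their objectives and test the corresponding families of hypotheses in order. Serial gatekeeping (Westfall and Krishen, 2001) and parallel gatekeeping (Dmitrienko et al., 2003) are the basic strategies. Dmitrienko et al. (2008) unified them through the *error rate function*. A family tested at level $x$, with accepted set $A$, retains the probability $e(A;x)$ of rejecting some member of $A$ when all members of $A$ are true. It passes on the rest. Mixture procedures (Dmitrienko and Tamhane, 2013) develop related ideas within closed testing and accommodate parametric components.

Qiu, Yu and Guo (2026), hereafter QYG, combined this transfer rule with graphs of the kind introduced by Bretz et al. (2009). Their vertices are families arranged in layers. Each local test may be described by its exact error rate function or by an upper bound, and their Theorem 2.2 asserts strong FWER control for any number of layers. Since a smaller bound passes more level, an obvious way to seek power is to use the exact function. For Dunnett's (1955) test, this function is a multivariate normal probability.

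In this paper we establish the limits of that improvement. The two-layer theorem of QYG is correct. Their induction to more layers, however, applies a bound for fixed levels to levels that depend on the data, and the conclusion can fail by a factor arbitrarily close to $n-1$. Our main results concern jointly Gaussian statistics and one-sided single-step max-$z$ tests. We find the exact family size at which control is first lost. We also find the growth rate of the worst-case inflation, including its leading constant, for small $\alpha$ and large families.

The general importance of monotonicity in stepwise testing is known. Romano and Wolf (2005, Example 6) illustrate it. Goeman and Solari (2010, Appendix A) construct a gatekeeping procedure that loses control because its specially chosen critical values are not monotone. Their sequential rejection principle supplies the idea behind our Theorem 2.1, which is to compare random levels with deterministic ones. Qiu, Guo and Sarkar (2026) use the same idea for Bonferroni families. To our knowledge, earlier work does not determine whether a standard parametric test can cause such a failure within this framework, or how large the failure can be.

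Section 1.1 explains the mechanism, and Section 1.2 fixes notation. Section 2 states the results, Section 3 applies them to three cases, and Section 4 discusses their limitations. All proofs are in the Appendix.

### 1.1 Heuristics

Let $\alpha=0.05$. Consider a chain of three single-hypothesis families with initial levels $0.02$, $0.03$ and $0$. The second hypothesis is tested by a one-sided sign test on five pairs, whose smallest attainable $p$-values are $1/32$ and $6/32$. Its exact error rate is $1/32$ at level $0.05$ and zero at level $0.03$. When accepted, it therefore passes on $0.01875$ out of $0.05$, but $0.03$ out of $0.03$. (Reusing the level that a discrete test cannot spend is studied, for online testing, by Döhler et al., 2024.)

Suppose that only the first hypothesis is false, and let $U$ be uniform on $(0,1)$. Take $P_1=0.04\,U$ and $P_3=1-U$. Give $P_2$ its null distribution, with $P_2=1/32$ exactly when $U\le1/32$.

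- If $U\le1/32$, the first hypothesis is rejected, and the second is falsely rejected at level $0.05$.
- If $U\ge0.97$, the first two are accepted, and the third is falsely rejected at level $0.03$.

The FWER is $0.06125$.

The cause is that the middle family passes on *more* when it receives *less*. The first layer can then steer the level toward whichever true hypothesis is about to be rejected. We show below that the same reversal occurs for continuous Gaussian tests.

### 1.2 Basic Notation and Framework

Families are arranged in layers $L_1,\dots,L_n$, with $n\ge2$. We call those in $L_2,\dots,L_{n-1}$ *middle families*. Family $F$ has initial level $\alpha_F$, transition coefficients $g_{FF'}$, and a set $T_F$ of true null hypotheses.

For $I\subseteq F$, the error rate function $e_F(I;x)$ is the supremum, over distributions under which all of $I$ is true, of the probability that the local test at level $x$ rejects a member of $I$. Given a bound $e_F^*$ on this function, the *unused level* is
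$$u_F(I;x)=x-e_F^*(I;x).$$
The procedure visits the layers in order and tests $F$ at level
$$x_F=\alpha_F+\sum_{F'}g_{F'F}\,u_{F'}(A_{F'};x_{F'}),$$
where $A_{F'}$ is the accepted set of $F'$. We omit the subscript $F$ when the family is clear.

**Condition 1.1 (Graph).** The $\alpha_F$ and $g_{FF'}$ are nonnegative, $\sum_F\alpha_F\le\alpha$, and $\sum_{F'}g_{FF'}\le1$ for each $F$. Moreover, $g_{FF'}=0$ unless $F'$ lies in a later layer than $F$.

**Condition 1.2 (Local procedures).** The bound satisfies $e(I;x)\le e^*(I;x)\le x$ and is nondecreasing in $I$. The rejection set is nondecreasing in $x$.

These are the conditions of QYG, with the nonnegativity of the unused level made explicit. We measure the reversal of Section 1.1 as follows.

**Definition 1.1.** The *defect* of a family is the smallest $r\ge0$ such that
$$u(I;x)-u(I;y)\le r\,e^*(I;y)\qquad\text{for all } I\subseteq F,\quad 0\le x\le y\le\alpha.$$

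The defect is zero exactly when the unused level is nondecreasing in $x$. It is at most one, because $u(I;x)\le y$.

**Gaussian designs.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$ and $z_x=\bar\Phi^{-1}(x)$. Throughout, $0<\alpha<1/2$.

A *max-$z$ family* tests $H_i:\mu_i\le0$, $i\in F$, using a Gaussian vector $(Z_i)$ with means $\mu_i$, unit variances, and a known nonsingular correlation matrix. Define
$$Q_I(t)=\Pr\Big\{\max_{i\in I}(Z_i-\mu_i)\ge t\Big\},\qquad c(x)=Q_F^{-1}(x),$$
with $Q_\emptyset=0$ and $c(0)=\infty$. At level $x$, the test rejects $H_i$ when $Z_i\ge c(x)$. Its exact error rate function is $e(I;x)=Q_I(c(x))$, and the choice $e^*=e$ satisfies Condition 1.2.

A *Dunnett family* is a max-$z$ family with
$$Z_i-\mu_i=a_iW+\sqrt{1-a_i^2}\,\xi_i,$$
where the *loadings* $a_i$ lie in $[0,1)$, and the *factor* $W$ and the $\xi_i$ are independent standard normals. Such statistics arise from comparisons with a common control, with loadings determined by the sample sizes.

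A *Gaussian design* is a graph satisfying Condition 1.1 in which every family is a max-$z$ family with $e^*=e$, and all statistics are jointly Gaussian with nonsingular covariance. Let $\mathrm{FWER}^*(\alpha,N,n)$ be the supremum of the FWER over all means and all Gaussian designs with at most $n$ layers and at most $N$ hypotheses per family. Write $\mathrm{FWER}^*(\alpha,N)$ for its supremum over $n$.

## 2 Methodology

We first bound the FWER in terms of the defect. Three-layer graphs then give the exact limits of validity, and deeper graphs give the size of the worst failure.

### 2.1 General local procedures

**Theorem 2.1.** *Suppose that Conditions 1.1 and 1.2 hold and that every middle family has defect at most $r\in[0,1]$. Then, under any dependence between families,*
$$\mathrm{FWER}\le\alpha\,(1+r+\dots+r^{n-2}).$$
*In particular, the FWER is at most $\alpha$ if $n=2$ or $r=0$, and it never exceeds $(n-1)\alpha$.*

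The proof is in Appendix A.1.

### 2.2 Three-layer case and the limits of validity

For a max-$z$ family, define
$$\underline u(I;x)=\min_{x\le y\le\alpha}\{y-e(I;y)\}.$$
This is the largest transfer that can be used without regard to the rest of the graph.

**Theorem 2.2.** *Let $F$ be a max-$z$ family.*

*(a) The bound $e^*(I;x)=x-\underline u(I;x)$ satisfies Condition 1.2 and has defect zero.*

*(b) Suppose a bound satisfying Condition 1.2 gives $u(I;x)>\underline u(I;x)$ for some $I$ and some $x\in(0,\alpha]$. Then $F$ can be placed between two single $z$-tests in a three-layer graph whose FWER exceeds $\alpha$. The statistics are Gaussian within each family, but need not be jointly Gaussian.*

The proof is in Appendix A.2. The next theorem gives the family sizes for which the exact function never needs this correction.

**Theorem 2.3.** *Let $\alpha\le\bar\Phi(1)\approx0.1587$ and $n\ge3$. Then*
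$$\mathrm{FWER}^*(\alpha,N,n)\le\alpha\quad\Longleftrightarrow\quad N\le1+z_\alpha^2 .$$
*More precisely:*

*(a) A max-$z$ family with $e^*=e$ has defect zero if it contains at most $1+z_\alpha^2$ hypotheses.*

*(b) It also has defect zero, whatever its size, if its correlations are equal and nonnegative.*

*(c) If $N>1+z_\alpha^2$, some Gaussian design with three families, of sizes $1$, $N$ and $1$, has FWER greater than $\alpha$.*

The proof is in Appendix A.3.

### 2.3 General multi-layer case and the size of the inflation

When family sizes are unrestricted, every layer after the second can contribute almost a full additional $\alpha$.

**Theorem 2.4.** *Fix $\alpha$ and $n\ge2$.*

*(a) Over all $n$-layer procedures and models satisfying Conditions 1.1 and 1.2, the supremum of the FWER is $\min\{1,(n-1)\alpha\}$.*

*(b) For Gaussian designs, $\sup_N\mathrm{FWER}^*(\alpha,N,n)\ge1-(1-\alpha)^{n-1}$. This holds even with Dunnett families and nonnegative correlations throughout.*

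The proof is in Appendix A.4. Thus the FWER of Gaussian designs can approach one at any fixed nominal level. When family sizes are bounded, however, the inflation is bounded uniformly in the number of layers.

**Theorem 2.5.** *(a) For $N\ge2$, put*
$$\kappa=\frac12\left(1+\sqrt{1+\frac{2\log N}{z_\alpha^2}}\right).$$
*Then*
$$\mathrm{FWER}^*(\alpha,N)\le\frac{\alpha}{1-(\kappa-1)\kappa^{-\kappa/(\kappa-1)}}.$$

*(b) For fixed $\beta>0$, consider the lower and upper limits of $\mathrm{FWER}^*(\alpha,\lfloor\alpha^{-\beta}\rfloor)/\alpha$ as $\alpha\to0$. Both equal*
$$\left(\frac2{\mathrm e}+o(1)\right)\frac{\sqrt\beta}{\log^2\beta}\qquad\text{as }\beta\to\infty .$$
*The lower bound already holds for chains with one Dunnett family per layer, the whole level initially in the first layer, and nonnegative correlations throughout.*

The upper bounds are proved in Appendix A.5 and the lower bound in Appendix A.6.

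**Remark 2.1.** Every max-$z$ family is separable: nonsingularity gives $e(I;x)<x$ for $I\ne F$ and $0<x\le\alpha$. Hence the multi-layer theorem of QYG is not restored by requiring separability, nonnegative correlations and a chain-shaped graph, even all together.

## 3 Case Studies

**Case 3.1 (Bounds proportional to the level).** If $e^*(I;x)=x\,f(I)$, then $u(I;x)=x\{1-f(I)\}$ is nondecreasing in $x$, and Theorem 2.1 gives control at level $\alpha$. The usual bounds for the Bonferroni, Holm, truncated Holm and fixed-sequence procedures have this form. So does the usual truncated Hochberg bound, under the dependence assumptions that justify it. The worked examples of QYG are therefore unaffected.

**Case 3.2 (Dose comparisons at $\alpha=0.025$).** Here $1+z_\alpha^2\approx4.84$. The exact function can be used for up to four comparisons per middle family, whatever their correlations. It can also be used for any number of equally sized dose groups compared with one control. For other Gaussian designs, Theorem 2.5(a) gives the following bounds, rounded upward and valid for any number of layers.

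| Largest family size | 5 | 10 | 100 | $10^6$ |
|---|---|---|---|---|
| FWER at most | 0.0267 | 0.0272 | 0.0287 | 0.0329 |

Passing $\underline u$ from each middle family restores the level $0.025$.

**Case 3.3 (A failure with seven hypotheses).** Again let $\alpha=0.025$. Take a middle family with four true hypotheses whose statistics are highly correlated. Add one false hypothesis whose noise is almost the standardized average of the other four. When only the false hypothesis is rejected, the unused level at critical value $c$ is approximately proportional to $c^4\phi(c)$.

This function increases until $c=2$, whereas the critical value at level $0.025$ is about $1.96$. The family thus passes on more at level $\bar\Phi(2)\approx0.0228$ than at level $0.025$. Appendix A.3 adds one hypothesis before and one after this family and proves that the FWER exceeds $0.025$. The excess is small, and the example uses negative correlation between layers.

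## 4 Conclusions

With three or more layers, a valid error rate bound need not give a valid transfer. It suffices to require in addition that the unused level be nondecreasing in the level received. For max-$z$ families, Theorem 2.2 gives the largest transfer that is valid under arbitrary dependence between families. For Gaussian designs, Theorems 2.3 and 2.5 identify the family size at which the uncorrected rule first fails and the asymptotic size of its worst failure.

Large inflation in Gaussian designs requires very large families, as Case 3.2 shows. With discrete tests, three hypotheses already suffice for a substantial violation.

Our Gaussian results assume known variances and one-sided single-step tests, so they do not cover studentized or step-down procedures. The exact value of $\mathrm{FWER}^*(\alpha,N,n)$ at fixed arguments above the threshold also remains open.

## Appendix

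Let $\Lambda=-\log\bar\Phi$ and $h=\Lambda'=\phi/\bar\Phi$. We use the standard facts that $0<h'<1$, that $h(t)>t$, and that $h(t)/t$ decreases on $(0,\infty)$. We also use three published results. In the first two, $I$ is a nonempty subset of a max-$z$ family.

**(G1)** The density $-Q_I'$ has the form $\phi\,G$ with $G$ nondecreasing (Chernozhukov et al., 2015, Comment 6 and the proof of Theorem 3). Equivalently, $Q_I(t)$ is a concave function of $\bar\Phi(t)$.

**(G2)** The increasing function $\psi_I(t)=\bar\Phi^{-1}(Q_I(t))$ is concave. This is Ehrhard's (1983) inequality applied to the convex sublevel sets of the maximum. Vijaykumar (2026) also uses it to study densities of Gaussian maxima.

**(G3)** Call $Y$ *less dispersed* than $Y'$ if the distance between any two quantiles of $Y$ is at most the distance between the corresponding quantiles of $Y'$. Adding to both an independent variable with a log-concave density preserves this order (Lewis and Thompson, 1981).

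### A.1 Proof of Theorem 2.1

**Step 1: Deterministic levels.** Define recursively
$$y_F=\alpha_F+\sum_{F'}g_{F'F}v_{F'},\qquad \epsilon_F=e_F^*(T_F;y_F).$$
Here $v_F=y_F-\epsilon_F$ in the first layer, $v_F=y_F-(1-r)\epsilon_F$ for middle families, and $v_F=0$ in the last layer. We have $0\le v_F\le y_F$. Summing the recursion over $F$ and all families in earlier layers therefore gives $y_F\le\alpha$.

Consider the event that no family $F$ would reject a true hypothesis at the fixed level $y_F$. Its complement has probability at most $\sum_F\epsilon_F$.

On this event we claim that $x_F\le y_F$ for all $F$. Equality holds in the first layer. Whenever $x_F\le y_F$, Condition 1.2 gives $T_F\subseteq A_F$. Outside the last layer it follows that
$$u_F(A_F;x_F)\le u_F(T_F;x_F)\le v_F,$$
using Definition 1.1 for middle families. The claim follows by induction on the layer, and no true hypothesis is rejected. Thus $\mathrm{FWER}\le\sum_F\epsilon_F$.

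**Step 2: Summation.** Put $V_{n+1}=0$, $V_i=1+rV_{i+1}$ for $2\le i\le n$, and $V_1=V_2$. This sequence is nonincreasing. For a middle family in layer $i$,
$$\epsilon_F+V_{i+1}v_F=V_i\epsilon_F+V_{i+1}(y_F-\epsilon_F)\le V_iy_F .$$
The inequality $\epsilon_F+V_{i+1}v_F\le V_iy_F$ also holds for $i=1$ and $i=n$. If $i(F)$ denotes the layer of $F$, Condition 1.1 gives
$$\sum_FV_{i(F)}y_F\le V_2\alpha+\sum_FV_{i(F)+1}v_F .$$
Hence $\sum_F\epsilon_F\le V_2\alpha=\alpha(1+r+\dots+r^{n-2})$. ∎

### A.2 Proof of Theorem 2.2

**Part (a).** We have $0\le\underline u(I;x)\le x-e(I;x)$. Also, $\underline u$ is nonincreasing in $I$ and nondecreasing in $x$. This proves (a).

**A three-layer graph.** Take $T\subset F$, levels $0<x<y\le\alpha$, and a standard normal variable $U$, possibly dependent on the statistics of $F$. Form a chain with unit transition coefficients:

1. The first layer has one false hypothesis, with statistic $S=U+z_{y-x}$ and initial level $y-x$.
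2. The second layer is $F$, with initial level $x$. The means are zero on $T$ and equal to $\mu>0$ elsewhere.
3. The third layer has one true hypothesis, with statistic $S'=-U$ and initial level $\alpha-y$.

Define the disjoint events
$$
\begin{aligned}
B_1&=\Big\{S\ge z_{y-x},\ \max_TZ_i\ge c(y)\Big\},\\
B_2&=\Big\{S<z_{y-x},\ \min_{F\setminus T}Z_i\ge c(x),\ S'\ge z_{\alpha-y+u(T;x)}\Big\}.
\end{aligned}
$$
On $B_1$, the family $F$ makes an error at level $y$. On $B_2$, either $F$ makes an error at level $x$, or it accepts exactly $T$ and the last test makes an error. The third requirement in $B_2$ implies $U<0$, and hence the first. As $\mu\to\infty$, it follows that
$$\mathrm{FWER}\ge\Pr(B_1)+\Pr(B_2)=\Pr(B_1)+\alpha-y+u(T;x)-o(1).\tag{1}$$

**Part (b).** By assumption, $u(I;x)+e(I;y)>y$ for some $y\in[x,\alpha]$. Since $e^*\ge e$, we must have $y>x$ and $I\ne\emptyset$. Take $T=I$ and $U=\psi_T(\max_TZ_i)$, which is standard normal. The event $\max_TZ_i\ge c(y)$ is the event $U\ge z_{e(T;y)}$, and this threshold is positive. Thus $\Pr(B_1)=e(T;y)$, and (1) exceeds $\alpha$ for large $\mu$. ∎

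### A.3 Proof of Theorem 2.3

The equivalence follows from (a), (c) and Theorem 2.1. With $e^*=e$, we have
$$u(I;x)=Q_F(c(x))-Q_I(c(x)),\qquad c(x)\ge c(\alpha)\ge z_\alpha .$$
The defect is therefore zero if each $Q_F-Q_I$ is nonincreasing on $[c(\alpha),\infty)$. In (a) and (b), all statistics are centered.

**Part (a).** Add the members of $F\setminus I$ to $I$ one at a time. This writes $Q_F(c)-Q_I(c)$ as a sum of terms that, after relabeling, have the form
$$g(c)=\Pr\{Z_0\ge c,\ Z_1<c,\dots,Z_k<c\},\qquad k\le|F|-1\le c^2 .$$
If $k=0$, then $g=\bar\Phi$ is decreasing.

Let $k\ge1$. Write $Z_i=v_i\cdot Y$, where $Y$ is standard normal in $\mathbb R^{k+1}$ and the $v_i$ are linearly independent unit vectors. The event defining $g(c)$ is $\{Y\in cD\}$ for a fixed set $D$. Changing variables by the factor $c$ and differentiating gives
$$c\,g'(c)=\mathbb E\big[(k+1-|Y|^2)\,\mathbf 1\{Y\in cD\}\big].$$
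Since $k\le c^2$, it suffices to prove
$$\mathbb E\big[|Y|^2\mid Y\in cD\big]\ge c^2+1.\tag{2}$$

The set $cD$ is a cone whose apex $y_0$ solves $v_i\cdot y_0=c$ for all $i$. Write $Y=y_0+s\omega$, with $s>0$ and $|\omega|=1$, and condition on a direction $\omega$ in the cone. Put $m=-y_0\cdot\omega$. Along this ray, $|Y|^2$ equals $(s-m)^2$ plus a constant, and $s$ has density proportional to $s^k\phi(s-m)$. Throughout the ray, $|Y|\ge v_0\cdot Y\ge c$. So (2) follows if the conditional mean of $(s-m)^2$ exceeds its infimum over $s>0$ by at least one.

If $m<0$, the excess over the infimum is $s^2-2ms\ge s(s-m)$. Integration by parts gives $\mathbb E[s(s-m)]=k+1\ge1$.

If $m\ge0$, the infimum is zero, and we need
$$\int(t^2-1)f(t)\phi(t)\,dt\ge0,\qquad f(t)=(t+m)_+^k .$$
Subtracting from $f$ the affine function that agrees with it at $\pm1$ does not change the integral. Since $f$ is convex, the resulting integrand is nonnegative. This proves (2).

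**Part (b).** Let the common correlation be $\rho\in[0,1)$. The maximum of $k$ of the statistics has the law of
$$M_k=\sqrt\rho\,W+\sqrt{1-\rho}\,Y_k,$$
where $Y_k$ is the maximum of $k$ independent standard normals and is independent of $W$.

The function $\phi/\Phi$ is log-concave, because its logarithm has second derivative $h'(-t)-1<0$. Its tail integral $-\log\Phi$ is therefore log-concave as well. Hence $\chi=-\log(-\log\Phi)$ is increasing and convex. The $p$-quantile of $Y_k$ is $\chi^{-1}(\log k-\log(-\log p))$. By concavity of $\chi^{-1}$, the variable $Y_k$ becomes less dispersed as $k$ grows. By (G3), so does $M_k$.

Let $f_k$ be the density of $M_k$, and take $1\le k\le N=|F|$. For $c\ge c(\alpha)$, choose $c'\le c$ with $\Pr\{M_k\ge c'\}=\Pr\{M_N\ge c\}$. The dispersion order gives $f_N(c)\ge f_k(c')$. The point $c'$ lies above the median of $M_k$. For $|I|=k$, (G2) shows that $f_k=\phi(\psi_I)\psi_I'$ is nonincreasing above the median. Thus $f_N(c)\ge f_k(c)$, which says that $(Q_F-Q_I)'(c)\le0$. The case $I=\emptyset$ is immediate.

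**Part (c).** Put $d=N-1>z_\alpha^2$, so that $d\ge2$. We first allow a singular covariance matrix.

Let $W,\xi_1,\dots,\xi_d$ be independent standard normals, and set $V_i=\sqrt{d/(d-1)}\,(\xi_i-\bar\xi)$. For small $\varepsilon>0$ and $\rho=\sqrt{1-\varepsilon^2}$, define
$$Z_0=W+\mu,\qquad Z_i=\rho W+\varepsilon V_i\quad(i\in T=\{1,\dots,d\}).$$
The vector $V$ has a positive continuous density on the hyperplane $\sum v_i=0$. In that hyperplane, the set $\{\max v_i<t\}$ is empty for $t\le0$, and is a fixed simplex scaled by $t$ for $t>0$. Hence $\Pr\{\max V_i<t\}\sim C_dt^{d-1}$ as $t\downarrow0$, with $C_d>0$.

Since $(1-\rho)/\varepsilon\sim\varepsilon/2$, the substitution $t=(c-\rho w)/\varepsilon$ gives
$$
Q_F(c)-Q_T(c)=\int_c^{c/\rho}\phi(w)\Pr\Big\{\max V_i<\frac{c-\rho w}{\varepsilon}\Big\}dw
\sim\frac{C_d}{d\,2^d}\,\varepsilon^{d+1}c^d\phi(c)
$$
as $\varepsilon\to0$, locally uniformly in $c>0$.

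Take $x=\bar\Phi(\sqrt d)<\alpha$. As $\varepsilon\to0$, we have $c(x)\to\sqrt d$ and $c(\alpha)\to z_\alpha<\sqrt d$. The function $c^d\phi(c)$ has its unique maximum on $(0,\infty)$ at $\sqrt d$. For some $C>0$ and all small $\varepsilon$, therefore,
$$u(T;x)-u(T;\alpha)\ge C\varepsilon^{d+1}.$$

Use the graph of Appendix A.2 with $y=\alpha$ and $U=W$. All statistics are jointly Gaussian. If $W<0$ and $\max_TZ_i\ge c(\alpha)$, then $\max V_i\ge z_\alpha/\varepsilon$. Thus
$$\Pr(B_1)\ge\alpha-u(T;\alpha)-d\,\bar\Phi(z_\alpha/\varepsilon).$$
By (1),
$$\lim_{\mu\to\infty}\{\Pr(B_1)+\Pr(B_2)\}\ge\alpha+C\varepsilon^{d+1}-d\,\bar\Phi(z_\alpha/\varepsilon).$$
Fix $\varepsilon$ small, and then $\mu$ large, so that $\Pr(B_1)+\Pr(B_2)>\alpha$.

Finally, replace the joint correlation matrix $\Sigma$ by $(1-t)\Sigma+t\,\mathrm{Id}$. As $t\downarrow0$, the functions $Q_T$ and $Q_F$ converge uniformly to their original versions, which are continuous and strictly decreasing on $(0,\infty)$. Hence $c(x)$, $c(\alpha)$ and $u(T;x)>0$ converge, and so do $\Pr(B_1)$ and $\Pr(B_2)$. For small $t>0$, we obtain a Gaussian design with FWER greater than $\alpha$. ∎

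### A.4 Proof of Theorem 2.4

**Step 1: A Dunnett family that acts as a switch.** Let $0<\delta<\theta<1/2$. We construct a Dunnett family with factor $W$, and a subset $T$ with zero means, such that
$$e(T;\theta-\delta)\le\delta,\qquad \Pr\Big\{W\ge z_\theta,\ \max_TZ_i<c(\theta+\delta)\Big\}\le\delta.\tag{3}$$

Take $0<a<b=1/2$ and a large number $C$. For each $p\in\{a,b\}$, include a block of $\lceil1/\bar\Phi(t_p)\rceil$ statistics with loading $p$, where $t_p=(C-pz_\theta)/\sqrt{1-p^2}$. Let $T$ be the block with loading $a$.

The maximum of $\lceil1/\bar\Phi(t)\rceil$ independent standard normals is $t+o_P(1)$ as $t\to\infty$. As $C\to\infty$, the maximum of the centered statistics in block $p$ is therefore $C+p(W-z_\theta)+o_P(1)$. It follows that
$$c(x)-C\longrightarrow\max_{p\in\{a,b\}}p\,(z_x-z_\theta).$$
This limit is negative at $x=\theta+\delta$, so the probability in (3) tends to zero. Also,
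$$e(T;\theta-\delta)\longrightarrow\bar\Phi\Big(z_\theta+\frac ba(z_{\theta-\delta}-z_\theta)\Big).$$
Choosing $a$ small and then $C$ large gives (3).

**Step 2: The graph.** Fix $0<\varepsilon<\alpha/2$, and put $\alpha'=\alpha-\varepsilon$ and $\delta=\varepsilon2^{-n}/n$. Let $W_1,\dots,W_{n-1}$ have standard normal margins.

The first layer has $n-1$ single-hypothesis families. The $j$th has level $\varepsilon2^{-j}$ and statistic $W_j+z_{\varepsilon2^{-j}}-z_{\alpha'}$. Its hypothesis is false and is rejected exactly when $W_j\ge z_{\alpha'}$.

Layer $j+1$ consists of a family $F_j$ from Step 1, with factor $W_j$, its own independent variables $\xi_i$, and
$$\theta=\theta_j=\alpha'+\varepsilon(2^{-j}-2^{-n}).$$
All first-layer families point to $F_1$, and $F_j$ points to $F_{j+1}$, with unit coefficients. The initial level is $\alpha'$ for $F_1$ and zero for the later families. Make the remaining hypotheses of the $F_j$ false. Choose their means so large that, with probability at least $1-\delta$, all of them are rejected at every level of at least $\alpha'$.

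**Step 3: The error probability.** Suppose that $j$ is the smallest index with $W_j\ge z_{\alpha'}$. The level $x$ of $F_1$ then satisfies
$$\alpha'+\varepsilon2^{-j}\le x\le\alpha'+\varepsilon(2^{1-j}-2^{1-n}).$$
Hence $x\ge\theta_j+n\delta$, and $x\le\theta_i-\delta$ for every $i<j$.

Exclude the exceptional event of Step 2 and the $n-1$ exceptional events in (3). If none of $F_1,\dots,F_{j-1}$ makes an error, each in turn accepts exactly its true hypotheses and retains at most $\delta$. Then $F_j$ is tested at a level of at least $\theta_j+\delta$. Since $W_j\ge z_{\alpha'}\ge z_{\theta_j}$, it makes an error. Therefore
$$\mathrm{FWER}\ge\Pr\Big\{\max_jW_j\ge z_{\alpha'}\Big\}-n\delta.$$

Independent $W_j$ give a Gaussian design with nonnegative correlations, and the probability on the right is $1-(1-\alpha')^{n-1}$. Letting $\varepsilon\to0$ proves (b).

For (a), take $U$ uniform on $(0,1)$ and let $\bar\Phi(W_j)$ be the fractional part of $U-(j-1)\alpha'$. The distribution within each family is unchanged, so Condition 1.2 still holds. The probability is now $\min\{1,(n-1)\alpha'\}$. Let $\varepsilon\to0$, and use Theorem 2.1 for the upper bound. ∎

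### A.5 Proof of the upper bounds in Theorem 2.5

Fix a max-$z$ family of size at most $N$, a nonempty $I\subseteq F$, and $0<x<y\le\alpha$. The remaining cases of Definition 1.1 are trivial.

Index thresholds $t$ by $s=\Lambda(t)-\Lambda(c(y))$, and write $X(s)=Q_F(t)$ and $E(s)=Q_I(t)$. Then $X(0)=y$, and $X(s_1)=x$ for some $s_1>0$. In this notation,
$$u(I;x)-u(I;y)=E(0)-\{y-x+E(s_1)\}.\tag{4}$$
By (G1), $X$ and $E$ are concave functions of $\mathrm e^{-s}$ that vanish at $\mathrm e^{-s}=0$. In particular,
$$E(s_1)\ge\mathrm e^{-s_1}E(0).\tag{5}$$

**Step 1: The decay of $X$.** We claim that
$$X(s)\le y\,\mathrm e^{-s/\kappa}\qquad(s\ge0).\tag{6}$$
Put $B=2\log N$. Since $\mathrm e^{t^2/2}\bar\Phi(t)$ is decreasing, the union bound gives
$$\psi_F\big(\sqrt{v^2+B}\big)\ge v\qquad(v\ge0).$$
Fix $t\ge c(y)$, and set $w=\psi_F(t)\in[z_\alpha,t]$ and $a=1/\psi_F'(t)$. By (G2), $\psi_F$ lies below its tangent at $t$. Hence
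$$t\le aw+\sqrt{v^2+B}-av\qquad\text{for all }v\ge0 .$$
This forces $a\le1$. Taking the infimum over $v$ and multiplying by $a$ yields
$$at\le a^2w+a\sqrt{(1-a^2)B}\le\tfrac12\big(w+\sqrt{w^2+B}\big)\le\kappa w .$$
The middle inequality follows by writing $a=\cos\vartheta$ and maximizing over $\vartheta$. Consequently,
$$-\frac{d}{ds}\log X=\frac{h(w)}{a\,h(t)}\ge\frac{w}{at}\ge\frac1\kappa,$$
which proves (6).

**Step 2: Part (a).** Let $\sigma=x/y$. By (5) and (6), $E(s_1)\ge\sigma^\kappa E(0)$. Also, $y-x\ge(1-\sigma)E(0)$. By (4), the defect is at most
$$\max_{0\le\sigma\le1}(\sigma-\sigma^\kappa)=(\kappa-1)\kappa^{-\kappa/(\kappa-1)}.$$
Theorem 2.1 now gives (a).

**Step 3: A sharper constraint.** The idea is to look also at thresholds below $c(y)$. If $E$ falls quickly after $s=0$, it must have been falling quickly before. Since $X\ge E$, this prevents $X$ from being too flat.

Fix $\delta,\eta\in(0,1)$. Put $D=\log(1/\delta)$, $\rho=E(0)/y\le1$, and $\varepsilon=h(z_{2\alpha})^{-2}$. Take $\alpha$ small enough that $\varepsilon<1$. Suppose that
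$$y-x+E(s_1)<\delta E(0).\tag{7}$$
Then $E(s_1)<\delta E(0)$ and $x>y(1-\delta\rho)$. By (5) and (6),
$$\mathrm e^{-s_1}<\delta,\qquad s_1\le-\kappa\log(1-\delta\rho)\le\frac{\kappa\delta\rho}{1-\delta}.\tag{8}$$

Choose $v>0$ with $E(-v)=(1+\eta)y$. Then $X(-v)\ge(1+\eta)y$, and concavity of $X$ in $\mathrm e^{-s}$ gives
$$\frac{\eta y}{\mathrm e^v-1}\le\frac{y-x}{1-\mathrm e^{-s_1}}\le\frac{\delta y}{1-\delta}.$$
Thus
$$v\ge D+\log\{\eta(1-\delta)\}.\tag{9}$$

To bound $v$ from above, let $w(s)=\bar\Phi^{-1}(E(s))$. Since $\Lambda$ is increasing and convex, $t$ is concave in $s$. By (G2), $w(s)$ is then concave. Set
$$w_-=w(-v)\ge z_{2\alpha},\qquad w_0=w(0),\qquad \ell=\Lambda(w_0)-\Lambda(w_-)=\log\frac{1+\eta}{\rho}.$$
Define $w_+$ by $\Lambda(w_+)=\Lambda(w_0)+D$, so that $w_+\le w(s_1)$. Concavity of $w$ and monotonicity of $h$ give
$$v\le s_1\,\frac{w_0-w_-}{w_+-w_0}\le s_1\,\frac{\ell}{D}\,\frac{h(w_+)}{h(w_-)} .$$
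On $[w_-,\infty)$ we have $(\log h)'\le1/h\le\varepsilon\Lambda'$. The last ratio is therefore at most $\mathrm e^{\varepsilon(\ell+D)}$. Moreover,
$$\rho\,\ell\,\mathrm e^{\varepsilon\ell}=(1+\eta)\,\ell\,\mathrm e^{-(1-\varepsilon)\ell}\le\frac{1+\eta}{\mathrm e(1-\varepsilon)} .$$
Combining these bounds with (8) and (9), we find that (7) implies
$$D\big[D+\log\{\eta(1-\delta)\}\big]\le\frac{(1+\eta)\,\mathrm e^{\varepsilon D}}{\mathrm e\,(1-\varepsilon)(1-\delta)}\,\kappa\delta.\tag{10}$$
This inequality involves only $\alpha$, $N$, $\delta$ and $\eta$.

**Step 4: Conclusion.** Let $N=\lfloor\alpha^{-\beta}\rfloor$. As $\alpha\to0$, we have $\varepsilon\to0$ and $\kappa\to\kappa_\beta=(1+\sqrt{1+\beta})/2$. For large $\beta$, choose
$$\delta=\frac{\mathrm e\,\log^2\kappa_\beta}{(1+2\eta)\,\kappa_\beta}.$$
Divide (10) by $\log^2\kappa_\beta$, and let first $\alpha\to0$ and then $\beta\to\infty$. The left side tends to $1$, and the right side to $(1+\eta)/(1+2\eta)<1$.

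For every sufficiently large $\beta$, (7) is thus impossible once $\alpha$ is small. By (4), every family then has defect at most $1-\delta$, and Theorem 2.1 gives $\mathrm{FWER}^*(\alpha,N)\le\alpha/\delta$. Since $\kappa_\beta/\log^2\kappa_\beta\sim2\sqrt\beta/\log^2\beta$ and $\eta$ is arbitrary, the upper bound in (b) follows. ∎

### A.6 Proof of the lower bound in Theorem 2.5

**Step 1: A two-block family and its limit.** Fix a large $\beta$, and put
$$\lambda=\sqrt{\beta/2},\qquad a=\frac{\log\lambda}{\lambda},\qquad b=\frac1{\sqrt2}.$$
For $p\in\{a,b\}$, define
$$\tau_p=\frac{\lambda-p}{\sqrt{1-p^2}}<\sqrt\beta,\qquad \nu_p=\frac{p(\lambda-p)}{1-p^2}\ge p\lambda>1 .$$
Let $A_a=\mathrm e^{-\nu_a}$ and $A_b=1$. For $\zeta>0$, let $F(\zeta)$ be the Dunnett family with a block of $\lceil A_p/\bar\Phi(\tau_p\zeta)\rceil$ statistics of each loading $p$. The block $T$ with loading $a$ has zero means. The other block consists of false hypotheses.

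Consider the threshold $t=\lambda\zeta+s/\zeta$, and condition on $W=\zeta+w/\zeta$. The centered statistics of block $p$ then exceed $t$ independently, each with probability
$$\bar\Phi\Big(\tau_p\zeta+\frac{s-pw}{\zeta\sqrt{1-p^2}}\Big).$$
As $\zeta\to\infty$, the expected number of exceedances in this block tends to
$$\pi_p=A_p\exp\{\nu_p(w-s/p)\}.$$
For large $\zeta$ it is at most $2\pi_p$ whenever $w\le s/p$, because $\bar\Phi(v+d)\le\bar\Phi(v)\mathrm e^{-vd}$ for $d\ge0$.

The density of $w$, divided by $\bar\Phi(\zeta)$, tends to $\mathrm e^{-w}$ and is at most $2\mathrm e^{-w}$ for large $\zeta$. Since $\nu_a,\nu_b>1$, dominated convergence gives
$$
\begin{aligned}
\frac{Q_T(t)}{\bar\Phi(\zeta)}&\to\mathcal E(s)=\int(1-\mathrm e^{-\pi_a})\,\mathrm e^{-w}dw,\\
\frac{Q_F(t)}{\bar\Phi(\zeta)}&\to\mathcal X(s)=\int(1-\mathrm e^{-\pi_a-\pi_b})\,\mathrm e^{-w}dw .
\end{aligned}\tag{11}
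$$
Both limits are continuous and decrease strictly from $\infty$ to $0$, and $\mathcal E<\mathcal X$.

For $\nu>1$, integration by parts gives
$$\int\{1-\exp(-\mathrm e^{\nu w})\}\,\mathrm e^{-w}dw=\Gamma(1-1/\nu)\ge1.$$
Hence
$$\mathcal E(s)=\Gamma(1-1/\nu_a)\,\mathrm e^{-1-s/a},\qquad\mathcal X(s)\ge\mathrm e^{-s/b}.$$
Splitting the integral at $w=0$ also gives
$$\mathcal X(0)\le1+\frac{\mathrm e^{-\nu_a}}{\nu_a-1}+\frac1{\nu_b-1}=1+O(1/\lambda).$$

Set $s_1=a\log\lambda$. Then $\mathcal E(0)\ge1/\mathrm e$, $\mathcal E(s_1)=O(1/\lambda)$, and $\mathcal X(s_1)\ge1-\sqrt2\,(\log^2\lambda)/\lambda$. Consequently, as $\beta\to\infty$,
$$
R:=\frac{\mathcal E(0)}{\mathcal X(0)-\mathcal X(s_1)+\mathcal E(s_1)}
\ge\frac{(1-o(1))\,\lambda}{\sqrt2\,\mathrm e\,\log^2\lambda}
=\Big(\frac2{\mathrm e}+o(1)\Big)\frac{\sqrt\beta}{\log^2\beta}.\tag{12}
$$
It remains to show, for fixed $\beta$, that the lower limit in the theorem is at least $R$.

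**Step 2: A chain of these families.** Define a continuous function $f$ on $(0,\infty)$ by
$$f\big(\mathcal X(s)/\mathcal X(0)\big)=\mathcal E(s)/\mathcal X(0),$$
and put
$$q=\frac{\mathcal X(s_1)-\mathcal E(s_1)}{\mathcal X(0)}\in(0,1),\qquad\Psi(\sigma)=\frac{\sigma-f(\sigma)}{q}.$$
Then $R=f(1)/(1-q)$. The function $\Psi$ is positive and continuous, tends to zero at zero, and equals one at $\mathcal X(s_1)/\mathcal X(0)<1$. Thus $\Psi((0,1])\supseteq(0,1]$, and every iterate $\Psi^{j}$, $j\ge0$, takes the value one somewhere in $(0,1]$.

Fix an integer $J\ge1$ and $\varepsilon\in(0,1)$. By continuity, there are integers $K$ and $1\le k_j\le K$ such that
$$f\big(\Psi^{j-1}(k_j/K)\big)\ge(1-\varepsilon)f(1),\qquad j=1,\dots,J.\tag{13}$$

Let $F_j=F(\zeta_j)$, where $\bar\Phi(\zeta_j)=\alpha q^{j-1}/\mathcal X(0)$. Denote its factor by $W_j$ and its true set by $T_j$. As $\alpha\to0$, we have $\zeta_j\sim z_\alpha$. Since $\tau_p^2<\beta$, each $F_j$ eventually has at most $\alpha^{-\beta}$ members.

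Suppose that $F_j$ is tested at a level $x$ with $x/(\alpha q^{j-1})\to\sigma>0$. By (11) and monotonicity, its critical value is $\lambda\zeta_j+(s+o(1))/\zeta_j$, where $\mathcal X(s)=\sigma\mathcal X(0)$. Therefore
$$\frac{e_{F_j}(T_j;x)}{\alpha q^{j-1}}\to f(\sigma),\qquad\frac{u_{F_j}(T_j;x)}{\alpha q^{j}}\to\Psi(\sigma).\tag{14}$$

**Step 3: The first layer.** Let $U_1,\dots,U_K,W_1,\dots,W_J$ be jointly Gaussian with standard normal margins. Make the $U_k$ mutually independent and the $W_j$ mutually independent, and set
$$\operatorname{Cov}(U_k,W_j)=\eta\,\mathbf 1\{k\le k_j\},\qquad 0<\eta<(JK)^{-1/2}.$$
This covariance matrix is positive definite. The variables $\xi_i$ of the Dunnett families are independent of each other and of everything else.

Let $F_0$ have statistics $U_k+c_{F_0}(\alpha)-\eta z_\alpha/2$, whose means are positive. Form the chain $F_0\to F_1\to\dots\to F_J$, with unit coefficients and the whole level $\alpha$ initially at $F_0$. This is a Gaussian design of the kind stated in the theorem. If $F_0$ rejects exactly $k\ge1$ hypotheses, it passes on
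$$\alpha-1+(1-\alpha)^{1-k/K}\sim\alpha k/K.$$

Let $S_j$ be the event that $F_0$ rejects exactly its first $k_j$ hypotheses. Hypothesis $k$ is rejected when $U_k\ge\eta z_\alpha/2$. Given $W_j=\zeta_j+w/\zeta_j$, the variable $U_k$ has variance at most one. Its mean is $(1+o(1))\eta z_\alpha$ if $k\le k_j$, and zero otherwise. Hence, for every fixed $w$,
$$\Pr\{S_j\mid W_j=\zeta_j+w/\zeta_j\}\to1.\tag{15}$$

**Step 4: Conclusion.** Let $x_j$ be the deterministic level that reaches $F_j$ when $S_j$ occurs and each of $F_1,\dots,F_{j-1}$ accepts exactly its true set. Put
$$B_j=\Big\{\max_{T_j}Z_i\ge c_{F_j}(x_j)\Big\}.$$
By (14),
$$\Pr(B_j)/\alpha\to q^{j-1}f\big(\Psi^{j-1}(k_j/K)\big).$$
The events $B_j$ and $S_j$ are conditionally independent given $W_j$. By (15) and the domination used for (11), $\Pr(B_j\setminus S_j)=o(\alpha)$. The $B_j$ are mutually independent, so $\Pr(B_i\cap B_j)=O(\alpha^2)$ for $i\ne j$.

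Only finitely many levels, all positive, occur in the $J$ scenarios that define the $x_j$. Choose the means of the false hypotheses in $F_1,\dots,F_J$ so large that, with probability at least $1-\alpha^2$, all of them are rejected at each of these levels. When this happens and $B_j\cap S_j$ occurs, either a family before $F_j$ makes an error, or $F_j$ is tested at level $x_j$ and makes one. Thus
$$\mathrm{FWER}\ge\Pr\Big\{\bigcup_j(B_j\cap S_j)\Big\}-\alpha^2=\sum_j\Pr(B_j)-o(\alpha).$$
By (13),
$$\liminf_{\alpha\to0}\frac{\mathrm{FWER}^*(\alpha,\lfloor\alpha^{-\beta}\rfloor)}{\alpha}\ge(1-\varepsilon)f(1)\sum_{j=1}^Jq^{j-1}.$$
Letting $J\to\infty$ and $\varepsilon\to0$ gives the lower bound $R$. Together with (12), this completes the proof. ∎
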